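# A Short Proof of the Excess Risk Bound for Stein Transport

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stein transport learns a generative vector field by ridge regression on conditional Stein features. These features are unbounded, and the excess risk bound of Chazal, Wang, Nüsken and Korba (2026) is proved by truncating them and analysing three components of the regression target separately. We give a shorter proof that uses no truncation, covariance operators or tail estimates. We apply the classical leave-one-out argument once, to the whole target, and carry the largest feature norm through it as a random weight. The resulting bound has explicit constants, holds for every positive regularisation parameter, and implies the original theorem in full.

## 1 Introduction

Generative models based on probability paths reduce sampling to a family of regression problems, one for each noise level. Chazal et al. (2026) obtain these problems from a Stein equation along the Ornstein–Uhlenbeck path and solve them in a reproducing kernel Hilbert space (RKHS). Their main result, Theorem 5.6, controls the expected excess risk of the estimator at a fixed time.

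This note concerns the proof of that theorem. The Stein features contain a Gaussian factor, so analyses of ridge regression with bounded kernels (Mourtada and Rosasco, 2022; Bach, 2024, Section 7.6) do not apply. The only existing proof we know (Chazal et al., 2026, Appendix D) splits the target into three pieces and the covariance operator into a bounded part and a tail. It then proves two truncated ridge estimates and tunes the threshold using a chi-squared deviation inequality.

We start instead from the leave-one-out method of Zhang (2003), which averages over the training points together with one test point. The largest feature norm among these points is invariant under permutations, so it can stay inside the average. This transfers the unbounded factor from the residual of the estimator to the target itself, which is an explicit polynomial in the Gaussian noise.

**Contributions.** This note provides:

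- A risk inequality for ridge regression with unbounded features and a square-integrable target, obtained by adding one step to Zhang's argument (Proposition 3.1).
- A complete proof of Theorem 5.6 of Chazal et al. (2026), through an explicit bound in which the approximation error has coefficient one (Theorem 4.5). The only external results used are textbook properties of differentiable kernels.

Section 2 describes the estimator, Section 3 states the ridge inequality, and Section 4 applies it to Stein transport. Appendices A and B contain the whole proof. Appendix C, which the proof does not use, shows that one of the original assumptions can be removed.

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\gamma_d=\mathcal N(0,I_d)$. For a real random variable $Z$, set $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. The derivatives $\partial_{1m}k$ and $\partial_{2m}k$ act on the $m$-th coordinate of the first and second argument of a kernel $k$, and $\nabla_2k=(\partial_{2m}k)_{m=1}^d$.

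## 2 Background: conditional Stein risk and its kernel estimator

We recall the setting of Chazal et al. (2026, Section 4 and Appendix B.2). The time $t>0$ and the diffusion parameter $\alpha\ge0$ are fixed and omitted from the notation.

**Conditional Stein risk.** Let $X_\star\sim\pi_\star$ be a data point in $\mathbb R^d$, let $\varepsilon\sim\gamma_d$ be independent of it, and put
$$X=e^{-t}X_\star+\sigma\varepsilon,\qquad \sigma=(1-e^{-2t})^{1/2}\in(0,1).$$
Let $L^2$ be the space of square-integrable functions of $(X,X_\star)$. Let $W^{1,2}$ be the Sobolev space of vector fields on $\mathbb R^d$ weighted by the law of $X$, with norm
$$\|v\|_{W^{1,2}}^2=\mathbb E|v(X)|^2+\mathbb E|\nabla v(X)|^2 .$$
The conditional Stein operator and the Stein target are
$$Sv=(\nabla\cdot v)(X)-\frac{\varepsilon\cdot v(X)}{\sigma},\qquad \Psi=a\,(d-|\varepsilon|^2)+b\,X_\star\cdot\varepsilon, \tag{1}$$
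where $a=(e^{-2t}+\alpha)/\sigma^2$ and $b=e^{-t}/\sigma$. The conditional Stein risk, denoted $R_t^c$ in the original paper, is
$$R(v)=\mathbb E(\Psi-Sv)^2 .$$

**Kernel estimator.** Let $k$ be a positive definite kernel of class $C^2$ on $\mathbb R^d\times\mathbb R^d$, with RKHS $\mathcal H$. Then $\mathcal H$ is separable, its elements are $C^1$, and $\partial_{2m}k(\cdot,x)\in\mathcal H$ satisfies
$$\partial_mf(x)=\langle f,\partial_{2m}k(\cdot,x)\rangle_{\mathcal H},\qquad \|\partial_{2m}k(\cdot,x)\|_{\mathcal H}^2=\partial_{1m}\partial_{2m}k(x,x) \tag{2}$$
for all $f\in\mathcal H$ (Steinwart and Christmann, 2008, Lemmas 4.33 and 4.34, Corollary 4.36). Hence, for $v\in\mathcal H^d$,
$$Sv=\langle v,\Phi\rangle_{\mathcal H^d},\qquad \Phi=\nabla_2k(\cdot,X)-\frac{\varepsilon}{\sigma}\,k(\cdot,X). \tag{3}$$
Given $n\ge1$ independent copies of $(X_\star,\varepsilon)$, with features $\Phi_i$ and targets $\Psi_i$, the estimator is
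$$\hat v_\lambda=\operatorname*{arg\,min}_{v\in\mathcal H^d}\ \frac1n\sum_{i=1}^n\big(\Psi_i-\langle v,\Phi_i\rangle_{\mathcal H^d}\big)^2+\lambda\|v\|_{\mathcal H^d}^2,\qquad\lambda>0. \tag{4}$$

## 3 Ridge regression with unbounded features

Problem (4) is ordinary ridge regression in a Hilbert space, and we first study it in that generality.

**Proposition 3.1** (Leave-one-out bound with a random weight)**.** *Let $(\Phi_i,Y_i)_{i=0}^n$ be iid in $\mathcal V\times\mathbb R$, where $\mathcal V$ is a separable Hilbert space and $\mathbb EY_0^2<\infty$. For $\lambda>0$, let $\hat v$ minimise $\sum_{i=1}^n(Y_i-\langle v,\Phi_i\rangle)^2+\lambda n\|v\|^2$ over $\mathcal V$. Define*
$$R(v)=\mathbb E(Y_0-\langle v,\Phi_0\rangle)^2,\qquad F=\inf_{v\in\mathcal V}\{R(v)+\lambda\|v\|^2\},\qquad K=\max_{0\le i\le n}\|\Phi_i\|^2 .$$
*Then*
$$\sqrt{\mathbb E R(\hat v)}\ \le\ \sqrt F+\frac{\|KY_0\|_2}{\lambda n}. \tag{5}$$

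Appendix A gives the proof. Its stability estimate and unweighted averaging step are due to Zhang (2003). When $\|\Phi_0\|\le\kappa$ almost surely, these two ingredients give $\mathbb ER(\hat v)\le(1+\kappa^2/(\lambda n))^2F$; see also Sun and Wu (2020, Section 5.1) and Mohammadigohari and Sang (2027, Theorem 5). Chazal et al. (2026, Lemma D.12) use a truncated form of the same argument, comparing the fit with the zero function.

The step we add is to make that comparison under the weight $K^2$, which removes the need for truncation. For a different approach to unbounded kernels, based on Hilbert space concentration and giving bounds in probability, see Bayer and Kellermann (2026).

## 4 Excess risk guarantees for Stein transport

The four assumptions below are Assumptions 5.2 to 5.5 of Chazal et al. (2026).

**Assumption 4.1.** The data have a finite second moment, $m_2:=\mathbb E|X_\star|^2<\infty$.

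**Assumption 4.2.** The kernel $k$ is $C^2$, and its partial derivatives of orders zero, one and two are at most $M$ in absolute value.

**Assumption 4.3.** Every element of $W^{1,2}$ is a $W^{1,2}$-limit of elements of $\mathcal H^d$.

Under the first two assumptions, (1)–(3) give $\Psi\in L^2$ and
$$\|\Phi\|_{\mathcal H^d}^2\le 2dM+\frac{2M|\varepsilon|^2}{\sigma^2}\le\frac{2M}{\sigma^2}\big(d+|\varepsilon|^2\big). \tag{6}$$
Thus $\widetilde{\mathcal H}=S\mathcal H^d$ is contained in $L^2$. It carries the norm $\|g\|_{\widetilde{\mathcal H}}=\inf\{\|v\|_{\mathcal H^d}:Sv=g\}$. Let $h$ be the orthogonal projection of $\Psi$ onto the $L^2$-closure of $\widetilde{\mathcal H}$, and let $h^\perp=\Psi-h$.

**Assumption 4.4.** $\|h^\perp\|_{2q}<\infty$ for some $q>1$.

The expected excess risk and the approximation error are
$$\mathcal E=\mathbb ER(\hat v_\lambda)-\inf_{v\in W^{1,2}}R(v),\qquad A(\lambda)=\inf_{g\in\widetilde{\mathcal H}}\big\{\|h-g\|_2^2+\lambda\|g\|_{\widetilde{\mathcal H}}^2\big\}.$$

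**Theorem 4.5.** *Let Assumptions 4.1 to 4.4 hold, and let $n\ge1$.*

***(a)*** *For every $\lambda>0$,*
$$\mathcal E\le A(\lambda)+\delta(2+\delta)\,\|\Psi\|_2^2,\qquad \delta=\frac{18M}{\sigma^2}\cdot\frac{d+\log(n+1)}{\lambda n}, \tag{7}$$
*where $\|\Psi\|_2^2=2da^2+b^2m_2$.*

***(b)*** *There is a constant $C$, depending only on $t,\alpha,d,M$ and $m_2$, such that for $0<\lambda\le e^{-1}$ and $x=\log(1/\lambda)/(\lambda n)$,*
$$\mathcal E\le C\Big[\big((1+x)^2+\lambda^{1/(q-1)}\big)A(\lambda)+x(2+x)+\lambda^{1/(q-1)}+\lambda^2\Big]. \tag{8}$$

Part (b) is Theorem 5.6 of Chazal et al. (2026). Both parts are proved in Appendix B. Assumption 4.4 serves only to shorten the proof of Lemma B.2, and Appendix C shows that (7) holds without it.

**Comparison with the original proof.** Table 1 lists what replaces each part of the earlier argument.

| Task | Chazal et al. (2026, Appendix D) | This note |
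|---|---|---|
| Reduce to ridge regression | Transfer the estimator to a second RKHS (D.1, D.9) | Work directly in $\mathcal H^d$, by (3) |
| Bound the risk | Three-part split of the target; two truncated estimates, using spectral calculus and an operator Jensen inequality (D.11, D.12) | Proposition 3.1, applied once |
| Control large features | Chi-squared tail bound, moment bounds and a tuned threshold (D.2, D.3, D.8, Step 4) | One Gaussian integral (Lemma B.1) |
| Compare with $W^{1,2}$ | Gaussian integration by parts and continuity of $S$ (D.4–D.7) | Hölder's inequality (Lemma B.2) |

Table 1: Ingredients of the two proofs. Numbers in the middle column refer to lemmas and propositions.

**Limitations and outlook.** Like the original theorem, (7) concerns the conditional risk at a fixed time. Its constants diverge as $t\to0$, and it does not bound the error of the generated distribution. The remainder also ignores any spectral decay of the kernel, and scales with $\|\Psi\|_2^2$ even when $h^\perp$ is small. Exploiting either feature would require a finer argument.

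## A Proof of Proposition 3.1

Let $\tilde v$ minimise $\sum_{i=0}^n(Y_i-\langle v,\Phi_i\rangle)^2+\lambda n\|v\|^2$, where the sum now includes the test point $i=0$. Both $\hat v$ and $\tilde v$ exist and are unique, since their objectives are continuous and strongly convex. Set $\rho_i=Y_i-\langle\tilde v,\Phi_i\rangle$ and $w=\tilde v-\hat v$.

**Step 1: stability.** The first-order conditions are
$$\lambda n\,\tilde v=\sum_{i=0}^n\rho_i\Phi_i,\qquad \lambda n\,\hat v=\sum_{i=1}^n\big(\rho_i+\langle w,\Phi_i\rangle\big)\Phi_i .$$
Subtracting and taking the inner product with $w$ gives
$$\lambda n\|w\|^2=\rho_0\langle w,\Phi_0\rangle-\sum_{i=1}^n\langle w,\Phi_i\rangle^2\le|\rho_0|\,\|w\|\,\|\Phi_0\| .$$
Hence $\|w\|\le|\rho_0|\,\|\Phi_0\|/(\lambda n)$, and
$$|Y_0-\langle\hat v,\Phi_0\rangle|=|\rho_0+\langle w,\Phi_0\rangle|\le|\rho_0|+\frac{K|\rho_0|}{\lambda n}.$$
Since $\hat v$ is independent of $(\Phi_0,Y_0)$, taking $L^2$ norms yields
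$$\sqrt{\mathbb ER(\hat v)}\le\|\rho_0\|_2+\frac{\|K\rho_0\|_2}{\lambda n}. \tag{9}$$

**Step 2: symmetry.** By optimality of $\tilde v$, every fixed $v\in\mathcal V$ satisfies
$$\sum_{i=0}^n\rho_i^2\le\sum_{i=0}^n(Y_i-\langle v,\Phi_i\rangle)^2+\lambda n\|v\|^2 . \tag{10}$$
Permuting the $n+1$ observations leaves $\tilde v$ and $K$ unchanged, so the law of $(K,\rho_i,Y_i)$ does not depend on $i$.

Take expectations in (10) and divide by $n+1$. This gives $\mathbb E\rho_0^2\le R(v)+\lambda\|v\|^2$ for every $v$, so $\|\rho_0\|_2\le\sqrt F$.

Next set $v=0$ in (10) and multiply by $K^2$ before taking expectations. This gives $\|K\rho_0\|_2\le\|KY_0\|_2$. Substituting both bounds into (9) proves (5). □

## B Proof of Theorem 4.5

We add an independent observation with index $0$ to the training sample, and write $K=\max_{0\le i\le n}\|\Phi_i\|_{\mathcal H^d}^2$.

### B.1 Auxiliary results

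The first lemma uses the standard device of bounding a maximum by a sum of exponentials (see Boucheron et al., 2013, Section 2.5).

**Lemma B.1.** *Under Assumptions 4.1 and 4.2, $\|\Psi\|_2^2=2da^2+b^2m_2$ and*
$$\|K\Psi_0\|_2\le\frac{18M}{\sigma^2}\,L\,\|\Psi\|_2,\qquad L=d+\log(n+1).$$

*Proof.* The variable $|\varepsilon|^2$ has mean $d$ and variance $2d$, and the cross term in $\Psi^2$ is odd in $\varepsilon$. This gives the formula for $\|\Psi\|_2^2$. The measure $e^{|u|^2/4}\gamma_d(\mathrm du)$ equals $2^{d/2}\mathcal N(0,2I_d)$, so the same calculation with $\sqrt2\,\varepsilon$ in place of $\varepsilon$ gives
$$\mathbb E\big[e^{|\varepsilon_0|^2/4}\Psi_0^2\big]=2^{d/2}\big((d^2+8d)a^2+2b^2m_2\big)\le2^{d/2}(4+d/2)\|\Psi\|_2^2 .$$
For $i\ne0$, independence gives $\mathbb E[e^{|\varepsilon_i|^2/4}\Psi_0^2]=2^{d/2}\|\Psi\|_2^2$. Since $2^{d/2}(4+d/2)\le(5\sqrt2)^d\le e^{2d}$, we obtain
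$$\big\|e^{|\varepsilon_i|^2/8}\Psi_0\big\|_2\le e^d\|\Psi\|_2,\qquad 0\le i\le n. \tag{11}$$

The inequality $u\le L-1+e^{u-L}$, valid for all real $u$, implies
$$\frac18\max_{0\le i\le n}|\varepsilon_i|^2\le L-1+e^{-L}\sum_{i=0}^ne^{|\varepsilon_i|^2/8}.$$
Multiply by $|\Psi_0|$ and take $L^2$ norms. Using (11), $L\ge1$ and $e^{L}=(n+1)e^d$, we get
$$\big\|\Psi_0\max_i|\varepsilon_i|^2\big\|_2\le8L\|\Psi\|_2 .$$
The claim follows from (6) and $d\le L$. □

**Lemma B.2.** *Under Assumptions 4.1 to 4.4, $R(v)\ge\|h^\perp\|_2^2$ for every $v\in W^{1,2}$.*

*Proof.* Put $G=\sqrt d+|\varepsilon|/\sigma$. By (1),
$$|Sv|\le G\,\big(|v(X)|^2+|\nabla v(X)|^2\big)^{1/2}. \tag{12}$$
The Cauchy–Schwarz and Hölder inequalities give
$$\mathbb E|h^\perp Sv|\le\|Gh^\perp\|_2\,\|v\|_{W^{1,2}}\le\|G\|_{2q/(q-1)}\,\|h^\perp\|_{2q}\,\|v\|_{W^{1,2}} .$$
As $G$ has moments of all orders, the linear functional $v\mapsto\mathbb E[h^\perp Sv]$ is continuous on $W^{1,2}$. It vanishes on $\mathcal H^d$ by the definition of $h^\perp$, and therefore on all of $W^{1,2}$ by Assumption 4.3. Using $y^2\ge2yz-z^2$ and $\mathbb E[h^\perp\Psi]=\|h^\perp\|_2^2$, we conclude that
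$$R(v)\ge2\,\mathbb E[h^\perp(\Psi-Sv)]-\|h^\perp\|_2^2=\|h^\perp\|_2^2 .\qquad\square$$

### B.2 Conclusion of the proof

**Step 1: part (a).** For $v\in\mathcal H^d$, orthogonality gives $R(v)=\|h^\perp\|_2^2+\|h-Sv\|_2^2$. By the definition of $\|\cdot\|_{\widetilde{\mathcal H}}$,
$$F:=\inf_{v\in\mathcal H^d}\{R(v)+\lambda\|v\|_{\mathcal H^d}^2\}=\|h^\perp\|_2^2+A(\lambda).$$
Choosing $v=0$ also shows that $F\le\|\Psi\|_2^2$. Proposition 3.1, with $\mathcal V=\mathcal H^d$ and $Y_i=\Psi_i$, and Lemma B.1 now give
$$\mathbb ER(\hat v_\lambda)\le\big(\sqrt F+\delta\|\Psi\|_2\big)^2\le\|h^\perp\|_2^2+A(\lambda)+\delta(2+\delta)\|\Psi\|_2^2 .$$
By Lemma B.2, $\|h^\perp\|_2^2\le\inf_{W^{1,2}}R$, which proves (7).

**Step 2: part (b).** Let $0<\lambda\le e^{-1}$. Since $1+\log u\le u$ for $u>0$,
$$\log(n+1)\le1+\log n=3\log(1/\lambda)+1+\log(n\lambda^3)\le3\log(1/\lambda)+n\lambda^3 .$$
Also $d\le d\log(1/\lambda)$. Hence $\delta\le c\,(x+\lambda^2)$ with $c=18M(d+3)/\sigma^2$, and so $\delta^2\le2c^2(x^2+\lambda^2)$. Substituting into (7) gives
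$$\mathcal E\le A(\lambda)+2c(1+c)\|\Psi\|_2^2\,\big(x(2+x)+\lambda^2\big).$$
In the bracket of (8), the coefficient of $A(\lambda)$ is at least one and all terms are nonnegative. Thus (8) holds with $C=\max\{1,\,2c(1+c)\|\Psi\|_2^2\}$. □

## C Removing Assumption 4.4

Assumption 4.4 was used only in Lemma B.2. To prove that lemma without it, we borrow the integration by parts idea of Chazal et al. (2026, Lemma D.4 and Proposition D.5).

**Proposition C.1.** *The bound (7) holds under Assumptions 4.1 to 4.3 alone.*

*Proof.* Let $v\in\mathcal H^d$. By the reproducing properties and Assumption 4.2, $v$ and $\nabla v$ are continuous and bounded. In particular, $J:=\mathbb E[|\varepsilon|^2|v(X)|^2]$ is finite. Gaussian integration by parts in $\varepsilon$, with $X_\star$ fixed, gives
$$\begin{aligned}J=\mathbb E\big[\nabla_\varepsilon\cdot\big(\varepsilon\,|v(X)|^2\big)\big]&\le d\,\mathbb E|v(X)|^2+2\sigma\,\mathbb E\big[|\varepsilon|\,|v(X)|\,|\nabla v(X)|\big]\\&\le d\,\mathbb E|v(X)|^2+\tfrac12J+2\,\mathbb E|\nabla v(X)|^2 .\end{aligned}$$
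Thus $J\le(2d+4)\|v\|_{W^{1,2}}^2$, and (1) yields
$$\|Sv\|_2\le\big(\sqrt d+\sigma^{-1}\sqrt{2d+4}\big)\|v\|_{W^{1,2}},\qquad v\in\mathcal H^d .$$

Now let $v\in W^{1,2}$, and choose $v_j\in\mathcal H^d$ converging to $v$ in $W^{1,2}$. The sequence $Sv_j$ is Cauchy in $L^2$ by the last display. It converges to $Sv$ in $L^1$ by (12) and Cauchy–Schwarz. Therefore $Sv$ lies in the $L^2$-closure of $\widetilde{\mathcal H}$, and
$$R(v)=\|h^\perp\|_2^2+\|h-Sv\|_2^2\ge\|h^\perp\|_2^2 .$$
This is the conclusion of Lemma B.2, and Step 1 of Appendix B.2 applies unchanged. □
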